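\documentclass[12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{tikz}
\usepackage[top=2.4cm, bottom=2.4cm, left=2cm, right=2cm]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{ter}[thm]{Terminology}
\newtheorem{nota}[thm]{Notation}
\newtheorem{exam}[thm]{Example}
\numberwithin{equation}{section}

\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\an}{an}
\DeclareMathOperator{\sk}{sk}
\newcommand{\cat}[1]{\mathsf{#1}}
\newcommand{\cau}{\mathsf{Cau}}
\newcommand{\obs}{\mathsf{Obs}}
\newcommand{\DC}{\mathsf{DC}}
\newcommand{\Do}{\mathit{do}}
\newcommand{\sub}{\subseteq}
\newcommand{\mi}{\smallsetminus}
\newcommand{\fun}{\longrightarrow}
\newcommand{\0}{\emptyset}
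\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}

\title[The conditioning width of the do-calculus]{Hidden variables, causal theories, and the conditioning width of the do-calculus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Each rule of Pearl's do-calculus carries a set $W$ of variables that is conditioned upon on both sides. Yin and Zhang derived the case $W=\0$ in the free Markov category of a directed acyclic graph, and showed that it entails the whole calculus when every vertex may be mentioned. We determine what happens when some vertices are hidden. Their rules, restricted to the observed variables, prove every equation between string diagrams of observed causal effects that holds in the free category, and yet they do not entail the front-door formula. We therefore ask for the least bound on $|W|$ under which a given effect can be identified. This \emph{conditioning width} obeys a min--max formula, of which the hedge criterion is the infinite case. It is computable in polynomial time, also when experiments are available, and it takes every value up to $n-2$ on $n$ observed variables. In contrast, it is coNP-complete to decide whether the unconditional rules entail the whole calculus on a given graph.
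\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Pearl's do-calculus \cite{Pearl1995} is the standard instrument for deducing the effects of interventions from a causal graph and a supply of data. Its main use is with graphs in which some variables are hidden, and there it is known to be complete. An effect that is determined by the observational distribution \cite{HV,SP}, or by experiments that record all the observed variables \cite{KMEK,LCB}, can be deduced by rules that mention observed variables only. (See \cite{KNK} for a formal account of completeness, and for its failure with more general data.) A more recent approach to causal reasoning is category-theoretic \cite{Fong,JKZ,LT}. It turns a directed acyclic graph (DAG) into a category of string diagrams, called a causal theory, in which causal effects are particular morphisms.

Yin and Zhang \cite{YZ} connected the two approaches. They found laws for the causal effects in a causal theory which, read probabilistically, are Pearl's rules with an empty conditioning set $W$. They proposed these laws as the causal core of the do-calculus, and proved that the probability calculus recovers all the other rules from them. That proof intervenes on the parents and non-descendants of every vertex, whether observed or not. So it is natural to ask how much of the do-calculus the core retains when, as in the completeness theorems, only observed variables may be mentioned. If something is lost, how large must $W$ be allowed to grow before a given effect can be identified?

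In this paper we answer both questions. We first show that the laws of \cite{YZ} for observed variables are a presentation of the Markov category generated by the observed effects. Nevertheless this category has stochastic models in which the front-door formula is false. We then define the conditioning width of an effect as the least $k$ such that the rules with $|W|\le k$ identify it. Our main result, Theorem~\ref{thm:main}, equates this number with the largest connectivity of a certain configuration in the graph, and computes it by minimum cuts. Its lower bound is semantic: below the width there are two families of interventional distributions that obey all the permitted rules, agree on the data, and disagree on the effect. Thus no further probabilistic or algebraic reasoning can compensate for the bound on $W$.

As far as we know, the strength of these fragments has not been studied before. It is known that Rule~1 is redundant \cite{HV}, and that Rule~3 is needed only without conditioning if the other two rules are kept in full \cite{MSR}. Our results show that no bound on the conditioning set can be imposed on all three. The case of infinite width in our theorem recovers the identification criteria of \cite{HV,KMEK,LCB,SP}, and we borrow from their proofs. Our algorithm refines the computations with c-components due to Tian and Pearl \cite{TP}, and our countermodels transmit a parity along a forest, as do those of Shpitser and Pearl \cite{SP}. The difference is that ours must also work for effects that \emph{are} identifiable, so they cannot both come from causal Bayesian networks.

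Section~\ref{sec:graph} introduces the connectivity parameter, which we call cohesion. Section~\ref{sec:obs} proves the presentation theorem. In Section~\ref{sec:bounded} we describe the models of the do-calculus with bounded conditioning, and in Section~\ref{sec:width} we prove the min--max theorem. Section~\ref{sec:core} characterizes the graphs on which a bounded calculus entails the full one, and shows that recognizing them is coNP-complete.

\section{Mixed graphs and cohesion}\label{sec:graph}

Throughout, $H$ is a finite DAG whose vertices are divided into a set $V$ of $n$ \emph{observed} vertices and a set $L$ of \emph{hidden} ones. A directed path of positive length is \emph{hidden} if its interior vertices lie in $L$. The \emph{latent projection} \cite{Verma} of $H$ is the mixed graph $G$ on $V$ with an arrow $a\to b$ whenever there is a hidden path from $a$ to $b$, and a bidirected edge $a\leftrightarrow b$ whenever $a\ne b$ and some vertex of $L$ has hidden paths to both. Every mixed graph without directed cycles arises in this way. Graphical terms refer to $G$ unless $H$ is mentioned.

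\begin{ter}
For $S\sub V$, let $\pa(S)$ be the set of vertices with an arrow into a vertex of $S$, and put $\partial S=\pa(S)\mi S$. A \emph{sink} of $S$ is a vertex of $S$ with no child in $S$. The sinks form the set $\sk(S)$. For $Y\sub S$, let $\an_S(Y)$ be the set of vertices with a directed path, possibly trivial, to $Y$ inside $S$. If $\an_S(Y)=Y$ then $Y$ is \emph{ancestral} in $S$.

The \emph{districts}, or c-components, of $S$ are the connected components of the bidirected part of the induced graph $G[S]$. We say that $a$ \emph{reaches} $b$ in $S$ if one can walk from $a$ to $b$ in $G[S]$, following arrows forward and bidirected edges either way. A nonempty set is \emph{strongly connected} if each of its vertices reaches every other one in it.

We fix a topological order on $V$ and write $S_{\le v}=\{u\in S: u\le v\}$. Braces around singletons are often dropped. The letter $k$ always denotes a nonnegative integer.
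\end{ter}

\begin{defn}
A \emph{split} of $S$ is an ordered partition $(A,B)$ of $S$ into two possibly empty sets with no bidirected edge between them. Its \emph{width} is $|B\cap\pa(A)|$, and it is a \emph{$k$-split} if its width is at most $k$.

The \emph{cohesion} $\lambda(T)$ of a nonempty set $T\sub V$ is the least width of a split $(A,B)$ of $T$ in which $A$ is nonempty and $B$ contains a sink of $T$. If there is no such split then $\lambda(T)=\infty$.
\end{defn}

A $k$-split $(A,B)$ of $S$ restricts to a $k$-split $(A\cap T,B\cap T)$ of any $T\sub S$. This immediately gives the property of cohesion that we use most often:

\begin{lem}\label{lem:absorb}
Let $(A,B)$ be a $k$-split of $S$, and let $T\sub S$ satisfy $\lambda(T)>k$. If $B$ contains a sink of $T$ then $T\sub B$.
\end{lem}

\begin{lem}\label{lem:cohesion}
Let $T\sub V$ be nonempty.
\begin{enumerate}
\item $\lambda(T)=\infty$ if and only if $T$ has a single district.
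\item $\lambda(T)>0$ if and only if $T$ is strongly connected.
\item One can compute $\lambda(T)$, and a split attaining it if it is finite, in polynomial time.
\end{enumerate}
\end{lem}

\begin{proof}
The parts of a split are unions of districts, and if there are several districts then we may take for $B$ the district of a sink. This proves (1). A partition $(A,B)$ is a $0$-split exactly when no vertex of $B$ reaches $A$. So $\lambda(T)>0$ means that every sink reaches all of $T$. Since every vertex reaches a sink, (2) follows.

For (3), form a network with nodes $v,v'$ for each $v\in T$ and arcs $v\to v'$ of capacity $1$. Add an arc $v'\to u$ of infinite capacity for each arrow $v\to u$ of $G[T]$, and two opposite arcs of infinite capacity between $u$ and $v$ for each edge $u\leftrightarrow v$ of $G[T]$. Let $s,t\in T$ be distinct. A split $(A,B)$ with $s\in B$ and $t\in A$ gives an $s$--$t$ cut with source side $B\cup\{v':v\in B\mi\pa(A)\}$, whose capacity is the width of the split. Conversely, if the source side of a finite cut meets $T$ in $B$, then $(T\mi B,B)$ is a split, and the arc $v\to v'$ is cut for every $v\in B\cap\pa(T\mi B)$. Hence $\lambda(T)$ is the least capacity of an $s$--$t$ cut with $s\in\sk(T)$ and $t\in T\mi s$.
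\end{proof}

\begin{exam}\label{exa:Gk}
Let $G_k$ have vertices $w_1,\dots,w_k,x,y$ and edges
\[
w_i\to x\to y,\qquad w_i\leftrightarrow y\qquad(1\le i\le k).
\]
A set $T$ that contains $x$, $y$, and $j$ of the vertices $w_i$ has the single sink $y$ and the two districts $\{x\}$ and $T\mi x$. So $\lambda(T)=j$. The graph $G_1$ is the front-door graph, with treatment $w_1$ and mediator $x$.
\end{exam}

\section{Observed causal theories}\label{sec:obs}

We recall causal theories and their effect morphisms in \ref{subsec:effects}. In \ref{subsec:pres} we find all the relations among the effects that involve observed variables only.

\subsection{Diagrams and causal effects}\label{subsec:effects}
A \emph{Markov category} \cite{Fritz} is a symmetric monoidal category with terminal unit in which every object $X$ carries a cocommutative comonoid, with duplicate $\delta_X$ and discard $\epsilon_X$, compatibly with the monoidal product. We take Markov categories and Markov functors to be strict, and we strictify the category $\cat{FinStoch}$ of stochastic matrices accordingly. A set of vertices stands for the product of its elements in a fixed order, and symmetries are suppressed.

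A \emph{diagram} over a monoidal signature has finitely many labelled wires and boxes, and lists of global inputs and outputs. Each wire has exactly one origin, which is a global input or an output port of a box. Each input port of a box and each global output is fed by exactly one wire. A wire may feed any number of these, and it is \emph{unused} if it feeds none. Directed cycles are forbidden. Once the signature is interpreted in a Markov category, every diagram has a value there. This value is unchanged by isomorphisms, and by substituting for a box a diagram with the same value. A diagram is \emph{normal} if every box has a directed path to a global output. We use the following theorem of Fritz and Liang \cite{FL} (see \cite{Yin} for another construction): \emph{the morphisms of the free Markov category on a signature correspond bijectively to the isomorphism classes of normal diagrams.}

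The \emph{causal theory} $\cau(H)$ is the free Markov category with one generating object $v$ and one \emph{mechanism} $\kappa_v:\pa_H(v)\fun v$ for each vertex $v$ of $H$. For disjoint sets of vertices $X,Y$, the \emph{causal effect} $[Y\|X]:X\fun Y$ is given by the following diagram \cite{Fong,YZ}. It has one box $\kappa_v$ for each $v$ that has a directed path to $Y$ in $H-X$, and one wire for each such $v$ and each $v\in X$. Every port is attached to the wire bearing its label.

\begin{nota}
For $f:X\fun Z$ and $g:Z\otimes X\fun Y$, write
\[
f\triangleright g=(1_Z\otimes g)\circ(\delta_Z\otimes 1_X)\circ(f\otimes 1_X)\circ\delta_X=
\begin{tikzpicture}[scale=.55,thick,baseline=(current bounding box.center)]
\draw (1,0) node[below]{$X$} -- (1,.5);
\draw (0,1.2) to[out=-90,in=180] (1,.5) to[out=0,in=-90] (2,1.2) -- (2,3.3);
\draw (-.5,1.2) rectangle (.5,2.2); \node at (0,1.7){$f$};
\draw (0,2.2)--(0,2.6);
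\draw (-1,4.8) node[above]{$Z$} -- (-1,3.3) to[out=-90,in=180] (0,2.6) to[out=0,in=-90] (1,3.3);
\draw (.6,3.3) rectangle (2.4,4.2); \node at (1.5,3.75){$g$};
\draw (1.5,4.2)--(1.5,4.8) node[above]{$Y$};
\end{tikzpicture}
\]
\end{nota}

A \emph{trek} from $z$ to $y$ in $H$ is a path without colliders. It is \emph{forward} if its first edge points away from $z$, and \emph{backward} otherwise. For pairwise disjoint $X,Y,Z$, the set $Z$ is \emph{forward-$t$-separated} from $Y$ by $X$ if every forward trek from $Z$ to $Y$ with no interior vertex in $Z\cup Y$ meets $X$. \emph{Backward-$t$-separation} is defined in the same way. By Lemma~4.5 and Theorems~4.8 and~4.10 of \cite{YZ}, the following laws hold in $\cau(H)$:
\begin{align}
(\epsilon_Z\otimes 1_Y)\circ[ZY\|X]&=[Y\|X],\label{law:marg}\\
[ZY\|X]&=[Z\|X]\triangleright[Y\|ZX]\quad\text{if $Z$ is backward-$t$-separated from $Y$ by $X$},\label{law:dec}\\
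[Y\|ZX]&=\epsilon_Z\otimes[Y\|X]\quad\text{if $Z$ is forward-$t$-separated from $Y$ by $X$}.\label{law:screen}
\end{align}

\subsection{A presentation by the generic do-calculus}\label{subsec:pres}

\begin{defn}
The \emph{observed causal theory} $\obs(H,V)$ is the smallest Markov subcategory of $\cau(H)$ that contains $[Y\|X]$ for all disjoint $X,Y\sub V$.
\end{defn}

A morphism of $\obs(H,V)$ may be viewed as a protocol that runs several experiments on independent copies of the system, using the outcomes of some as the treatments of others. The next theorem says that the three laws account for all equalities between such protocols.

\begin{thm}\label{thm:pres}
Let $\cat M$ be a Markov category with an object $F(v)$ for each $v\in V$, and a morphism $\langle Y\|X\rangle:\bigotimes_{v\in X}F(v)\fun\bigotimes_{v\in Y}F(v)$ for all disjoint $X,Y\sub V$. Suppose that these morphisms satisfy (\ref{law:marg})--(\ref{law:screen}) for all pairwise disjoint $X,Y,Z\sub V$. Then there is a unique Markov functor $\obs(H,V)\fun\cat M$ that sends $v$ to $F(v)$ and $[Y\|X]$ to $\langle Y\|X\rangle$.
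\end{thm}

\begin{proof}
Consider diagrams over the signature with one box $(Y\|X):X\fun Y$ for each disjoint pair $X,Y\sub V$. Each has a value in $\cau(H)$ and a value in $\cat M$, and the values of the first kind are exactly the morphisms of $\obs(H,V)$. So it is enough to show that the first value determines the second.

Call $(S\|\partial S)$ the \emph{block} on $S$. Call a diagram \emph{reduced} if all its boxes are blocks on strongly connected sets, and no block on a set $S$ has an unused output in $\sk(S)$. We first make any diagram reduced without changing either value.

Suppose that $X\supseteq\partial S$ is disjoint from $S$. On a directed path of $H$ from $X$ to $S$ with no interior vertex in $S$, the last observed vertex before the end lies in $\partial S$. So, by (\ref{law:screen}), the box $(S\|X)$ may be replaced by the block on $S$. For an arbitrary box $(Y\|X)$, the set $S=\an_{V\mi X}(Y)$ satisfies $\partial S\sub X$. By (\ref{law:marg}) we may therefore replace this box by the block on $S$, leaving the outputs in $S\mi Y$ unused. Now that all boxes are blocks, we erase the empty ones whenever they appear and apply the following moves.
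\begin{itemize}
\item If the block on $S$ has an unused output $v\in\sk(S)$, replace it by the block on $S\mi v$. This is justified by (\ref{law:marg}) and the inclusion $\partial(S\mi v)\sub\partial S$.
\item If $S$ is not strongly connected, choose a $0$-split $(A,B)$ of $S$ with both parts nonempty. Consider a backward trek in $H$ from $a\in A$ to $b\in B$ with no interior vertex in $S$. It has an observed interior vertex, since $G$ contains neither $b\to a$ nor $a\leftrightarrow b$. Following the arrows of the trek from there to an endpoint, we meet a vertex of $\partial S$. So (\ref{law:dec}) replaces the block on $S$ by $(A\|\partial S)\triangleright(B\|A\cup\partial S)$. As $\partial A\sub\partial S$ and $\partial B\sub A\cup\partial S$, these two boxes may be replaced by the blocks on $A$ and $B$.
\end{itemize}
Each move lowers the sum of $|S|^2$ over the blocks, so we arrive at a reduced diagram.

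Let $\Gamma$ be reduced, and let $\hat\Gamma$ be obtained by expanding every block into its diagram of mechanisms. The expansion of the block on $S$ has one box $\kappa_v$ for each $v\in S$, and one for each $v\in L$ with a hidden path to $S$. Each input of the block feeds one of these boxes, and each of these boxes has a directed path to an output in $\sk(S)$. That output is used, so it feeds a global output or a mechanism in another block. Since $\Gamma$ is finite and acyclic, it follows that $\hat\Gamma$ is normal. Hence the value of $\Gamma$ in $\cau(H)$ determines $\hat\Gamma$ up to isomorphism.

It remains to recover $\Gamma$ from $\hat\Gamma$. Form a digraph on the boxes of $\hat\Gamma$ with an arc $p\to q$ whenever the output of $p$ feeds $q$, together with the opposite arc if $p$ is the mechanism of a hidden vertex. Wires with hidden labels never leave a block. So the arcs between different blocks follow the wires of $\Gamma$, and every strong component of the digraph lies in a single block. Conversely, consider the expansion of the block on $S$. Each hidden mechanism in it shares a strong component with every $\kappa_a$, $a\in S$, to which it has a hidden path. Thus an edge $a\leftrightarrow b$ of $G[S]$ puts $\kappa_a$ and $\kappa_b$ in one component, while an arrow $a\to b$ of $G[S]$ gives a directed path from $\kappa_a$ to $\kappa_b$. As $S$ is strongly connected, the whole expansion is one strong component.

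So the boxes of $\Gamma$ are the strong components of the digraph, and its wires are the wires of $\hat\Gamma$ with observed labels. The set $S$ and the output wires of a block are read off from the observed mechanisms in the component. Its input wire at $v\in\partial S$ is the only wire labelled $v$ that feeds the component. Therefore $\hat\Gamma$ determines $\Gamma$ up to isomorphism, and with it the value in $\cat M$.
\end{proof}

\section{The do-calculus with bounded conditioning}\label{sec:bounded}

Give each $v\in V$ a finite set $\Omega_v$ of at least two values. An \emph{interventional family} $P$ assigns to every $X\sub V$ and every value of $X$ a strictly positive distribution $P(V\mi X\mid\Do(X))$. No relation among these distributions is assumed. Expressions such as $P(Y\mid\Do(X),W)$ denote their marginals and conditionals, and equations between them are meant for all values. Following \cite{TP}, we write
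\[
Q[S]=P(S\mid\Do(V\mi S)),
\]
regarded as a function of $\omega\in\prod_{v\in V}\Omega_v$, with $Q[\0]=1$. The symbol $\sum_U$ denotes summation over the coordinates in $U$.

We use $m$-separation in the following form \cite{Richardson}. Let $Y,Z,W$ be disjoint sets in an acyclic mixed graph, and pass to the subgraph induced on the ancestors of $Y\cup Z\cup W$. Its \emph{augmented graph} is the undirected graph in which two vertices are adjacent if both lie in $\Delta\cup\pa(\Delta)$ for some district $\Delta$ of that subgraph. Then $W$ $m$-separates $Y$ from $Z$ if and only if every path from $Y$ to $Z$ in the augmented graph meets $W$. For pairwise disjoint $X,Y,Z,W\sub V$, Pearl's rules read as follows.
\begin{itemize}
\item \emph{Rule 1.} If $W$ $m$-separates $Y$ from $Z$ in $G-X$, then
\[P(Y\mid\Do(X),Z,W)=P(Y\mid\Do(X),W).\]
\item \emph{Rule 2.} If it does so once the arrows leaving $Z$ are deleted from $G-X$, then
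\[P(Y\mid\Do(X),\Do(Z),W)=P(Y\mid\Do(X),Z,W).\]
\item \emph{Rule 3.} If it does so once the edges with an arrowhead in $Z\mi\an_{V\mi X}(W)$ are deleted from $G-X$, then
\[P(Y\mid\Do(X),\Do(Z),W)=P(Y\mid\Do(X),W).\]
\end{itemize}

\begin{defn}
The calculus $\DC_k$ consists of the instances of these rules with $|W|\le k$. A \emph{$k$-model} is an interventional family that satisfies $\DC_k$.
\end{defn}

The sets $X,Y,Z$ are unrestricted. Instances with $Y$ or $Z$ empty are trivial, so $\DC_k$ is the full calculus as soon as $k\ge n-2$. The observed part of a positive causal Bayesian network on $H$ is a $k$-model for every $k$. We now show that the bound on $W$ is a bound on the width of splits.

\begin{prop}\label{prop:models}
An interventional family is a $k$-model if and only if, for every $S\sub V$,
\begin{itemize}
\item[(a)] $\sum_v Q[S]=Q[S\mi v]$ for every $v\in\sk(S)$;
\item[(b)] for every $k$-split $(A,B)$ of $S$, the ratio $Q[S]/Q[B]$ does not depend on the coordinates in $B\mi\pa(A)$.
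\end{itemize}
\end{prop}

\begin{proof}
For the ``only if'' direction, take $X=V\mi S$. Condition (a) is Rule~3 with $Z=\{v\}$, $Y=S\mi v$, and $W=\0$. For (b), take $Z=A$, $W=B\cap\pa(A)$, and $Y=B\mi W$. Once the arrows leaving $A$ are deleted, every path from $Y$ to $A$ in $G[S]$ uses an arrow from $W$ to $A$, and is blocked at its tail. So Rule~2 gives $Q[B]/\sum_YQ[B]=Q[S]/\sum_YQ[S]$, which implies (b).

For the ``if'' direction, note first two consequences of (a). If $U$ is a proper ancestral subset of $S$ then $S\mi U$ contains a sink of $S$, and so, by induction,
\begin{equation}\label{eq:anc}
\textstyle\sum_{S\mi U}Q[S]=Q[U]\qquad\text{whenever $U$ is ancestral in $S$}.
\end{equation}
Also, $Q[S]$ depends only on the coordinates in $S\cup\pa(S)$, because any other vertex $v$ is a sink of $S\cup v$.

We treat Rules~1 and~2 together. Let $G'$ be the graph in the hypothesis of the rule, and write $\pa'$ for parents in $G'$. The set of ancestors of $Y\cup Z\cup W$ in $G'$ is $S=\an_{V\mi X}(Y\cup Z\cup W)$. Let $N$ be the set of vertices joined to $Y$ by a path that avoids $W$ in the augmented graph of $G'[S]$. Then $Y\sub N$, and $N$ is disjoint from $Z\cup W$. Let $B$ be the union of the districts $\Delta$ of $S$ for which $\Delta\cup\pa'(\Delta)$ meets $N$, and let $A=S\mi B$. Since each $\Delta\cup\pa'(\Delta)$ is a clique of the augmented graph,
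\[
N\sub B,\qquad B\cup\pa'(B)\sub N\cup W,\qquad N\cap\pa'(A)=\0.
\]
The graphs $G'$ and $G-X$ differ at most in arrows leaving $Z$. Hence
\[
Z\sub A,\qquad B\cap\pa(A)\sub W,\qquad B\cup\pa(B)\sub N\cup W\cup Z\cup X.
\]
So $(A,B)$ is a $k$-split of $S$ and $(A\mi Z,B)$ is a $k$-split of $S\mi Z$. By (b), we have $Q[S]=Q[B]\,g$ and $Q[S\mi Z]=Q[B]\,g'$, where $g$ and $g'$ do not depend on the coordinates in $N$. Moreover $Q[B]$ does not depend on those in $E=S\mi(N\cup W\cup Z)$. As $S$ is ancestral in $V\mi X$, and $S\mi Z$ is ancestral in $V\mi(X\cup Z)$, equation (\ref{eq:anc}) gives
\begin{align*}
P(Y,Z,W\mid\Do(X))&=\textstyle\bigl(\sum_{N\mi Y}Q[B]\bigr)\bigl(\sum_Eg\bigr),\\
P(Y,W\mid\Do(X),\Do(Z))&=\textstyle\bigl(\sum_{N\mi Y}Q[B]\bigr)\bigl(\sum_Eg'\bigr).
\end{align*}
The second factors do not depend on $Y$. Thus both sides of Rule~2 equal $\sum_{N\mi Y}Q[B]/\sum_NQ[B]$. In the case of Rule~1 we have $G'=G-X$, so that $B\cup\pa(B)$ is disjoint from $Z$. Then this expression for $P(Y\mid\Do(X),Z,W)$ does not depend on $Z$, which proves the rule.

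Rule~3 reduces to the other two, as in \cite{MSR}. Put $Z_1=Z\cap\an_{V\mi X}(W)$, $Z_2=Z\mi Z_1$, and $U=\an_{V\mi X}(Y\cup W)$. A directed path from $Z_2$ to $Y$ in $G-X$ would avoid $W$, and its portion starting at its last vertex in $Z_2$ would contradict the hypothesis of the rule. So $Z_2\cap U=\0$. Applying (\ref{eq:anc}) to $U\mi Z_1$, which is ancestral in both $V\mi(X\cup Z)$ and $V\mi(X\cup Z_1)$, we get
\[
P(Y,W\mid\Do(X),\Do(Z))=P(Y,W\mid\Do(X),\Do(Z_1)).
\]
No edge of $G[U]$ is deleted in the hypothesis of the rule, and $Z_1\sub U$. Hence $W$ $m$-separates $Y$ from $Z_1$ in $G-X$, and also after any deletion of arrows. Rules~2 and~1, with the same set $W$, now remove $\Do(Z_1)$.
\end{proof}

The bottom level of the hierarchy has a categorical meaning.

\begin{cor}\label{cor:functor}
An interventional family $P$ is a $0$-model if and only if there is a Markov functor $\obs(H,V)\fun\cat{FinStoch}$ that sends each $[Y\|X]$ to $P(Y\mid\Do(X))$.
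\end{cor}

\begin{proof}
Every family satisfies (\ref{law:marg}). As observed in \cite[\S~5]{YZ}, for positive distributions the laws (\ref{law:dec}) and (\ref{law:screen}) are Rules~2 and~3 with $W=\0$. It does not matter whether their hypotheses are read in $H$ or in $G$: a trek of $H$ between observed vertices projects to a collider-free path of $G$, and such a path lifts to a walk that can be shortened to a trek. Rule~1 follows from the other two, since these alone were used to derive (a) and (b). Now apply Theorem~\ref{thm:pres}.
\end{proof}

\begin{exam}\label{exa:front}
Take the front-door graph $G_1$, with values $\pm1$, and define
\[
Q[V]=\tfrac18\bigl(1+\tfrac12\omega_y\bigr),\qquad Q[S]=2^{-|S|}\quad\text{for }S\ne V.
\]
All three variables are independent coins. The coin $y$ is biased when the system is left alone, and fair when anything else is manipulated. Condition (a) holds because $y$ is the only sink of $V$. Condition (b) holds for $k=0$ because $V$ is strongly connected. So this is a $0$-model. In it, $y=1$ has probability $1/2$ under $\Do(w_1)$, whereas the front-door formula gives $3/4$.

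By Corollary~\ref{cor:functor}, this family satisfies every equation between diagrams of observed effects that holds in $\cau(H)$. Hence no supply of such equations entails the front-door formula, even with the help of the probability calculus. On the other hand, by \cite[\S~5]{YZ}, the formula does follow from the unconditional rules if they may mention the hidden confounder.
\end{exam}

\section{The conditioning width of a causal effect}\label{sec:width}

Fix disjoint $X,Y\sub V$ and a collection $\cS$ of subsets of $V$. The data are the functions $Q[S]$ for $S\in\cS$, so purely observational data correspond to $\cS=\{V\}$. Put $D=\an_{V\mi X}(Y)$. By (\ref{eq:anc}), every $k$-model satisfies $P(Y\mid\Do(X))=\sum_{D\mi Y}Q[D]$.

\begin{defn}
The effect $P(Y\mid\Do(X))$ is \emph{$k$-identifiable} from $\cS$ if any two $k$-models that agree on the data agree on the effect. Its \emph{conditioning width} is the least such $k$, or $\infty$ if there is none.
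\end{defn}

\begin{defn}
A \emph{prehedge} consists of a nonempty set $C\sub D$ and, for each $S\in\cS$ that contains $C$, a set $T_S$ such that
\[
\sk(T_S)\sub C\sub T_S\sub S,\qquad T_S\cap X\ne\0.
\]
Its \emph{cohesion} is the minimum of $\lambda(C)$ and all the $\lambda(T_S)$.
\end{defn}

For $\cS=\{V\}$, a prehedge is a pair $C\sub T$. By Lemma~\ref{lem:cohesion}, the pairs of infinite cohesion are exactly the vertex sets of the hedges of \cite{SP}. We begin by showing that a prehedge of finite cohesion is still an obstruction if conditioning is limited.

\begin{prop}\label{prop:lower}
If some prehedge has cohesion greater than $k$, then $P(Y\mid\Do(X))$ is not $k$-identifiable from $\cS$.
\end{prop}

\begin{proof}
Let $C$ and the $T_S$ form such a prehedge, and put $R=\sk(C)$. For each $v\in V$, choose a surjection $\sigma_v:\Omega_v\fun\{\pm1\}$ and a positive distribution $m_v$ on $\Omega_v$ under which $\sigma_v$ has mean zero. For each $d\in D\mi Y$, choose a child $\varphi(d)\in D$. Define
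\[
e_v=\sigma_v\prod_{d:\,\varphi(d)=v}\sigma_d,\qquad h=\prod_{r\in R}e_r,\qquad
p_v=\begin{cases}m_v\,(1+\frac12e_v)&\text{if }v\in D\mi R,\\ m_v&\text{otherwise.}\end{cases}
\]
The functions $e_v$ and $p_v$ depend only on $v$ and its parents, and $\sum_v m_ve_v=0$ and $\sum_vp_v=1$.

Let $\cT$ be any collection of sets $T$ with $\sk(T)\sub C\sub T$ and $\lambda(T)>k$. Note that $\sk(T)\sub R$ for each of them. Let $\chi(S)$ be $1$ if $S$ contains a member of $\cT$ and $0$ otherwise, and define positive functions
\begin{equation}\label{eq:counter}
Q_{\cT}[S]=\bigl(1+\tfrac12\chi(S)\,h\bigr)\prod_{v\in S}p_v.
\end{equation}
We check the two conditions of Proposition~\ref{prop:models}.

For (a), let $v\in\sk(S)$. For $u\in S\mi v$, neither $e_u$ nor $p_u$ depends on $v$. There are three cases.
\begin{itemize}
\item $\chi(S)=0$. Then $\chi(S\mi v)=0$, and the sum over $v$ just removes $p_v$.
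\item $\chi(S)=1$ and $v\in R$. Then $R\sub S$, and the term containing $h$ sums to zero because $\sum_vm_ve_v=0$. Also $\chi(S\mi v)=0$, since every member of $\cT$ contains $v$.
\item $\chi(S)=1$ and $v\notin R$. Then $R\sub S\mi v$, so $h$ does not depend on $v$. A member $T\sub S$ of $\cT$ cannot contain $v$, since $v$ would be a sink of $T$. So $\chi(S\mi v)=1$.
\end{itemize}
In each case $\sum_vQ_\cT[S]=Q_\cT[S\mi v]$. By iteration, $\sum_SQ_\cT[S]=1$, so (\ref{eq:counter}) does define an interventional family.

For (b), let $(A,B)$ be a $k$-split of $S$. If $\chi(S)=\chi(B)$ then $Q_\cT[S]/Q_\cT[B]=\prod_{v\in A}p_v$, which depends only on $A\cup\pa(A)$. Otherwise the ratio has the extra factor $1+\frac12h$, and some $T\in\cT$ lies in $S$ but not in $B$. If $R$ met $B$ then Lemma~\ref{lem:absorb} would give first $C\sub B$ and then $T\sub B$. So $R\sub A$, and $h$ too depends only on $A\cup\pa(A)$. Thus $Q_\cT$ is a $k$-model.

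Now compare the collection $\{C\}$ with the collection of all the $T_S$. For both of them, a set $S\in\cS$ has $\chi(S)=1$ exactly when $C\sub S$, so the two models agree on the data. But $\chi(D)=1$ for the first, and $\chi(D)=0$ for the second because every $T_S$ meets $X$. In the product $\prod_{v\in D}e_v$, each $\sigma_d$ with $d\in D\mi Y$ occurs twice, so the product equals $\prod_{y\in Y}\sigma_y$. Under the distribution $\prod_{v\in D}m_v$, the signs $e_v$ for $v\in D$ are independent and uniform, since they arise from the $\sigma_v$ by a triangular bijection. Hence the expectation of $\prod_{y\in Y}\sigma_y$ under $\Do(X)$ is
\[
\sum\nolimits_D\Bigl(Q_\cT[D]\prod_{v\in D}e_v\Bigr)=2^{-|D\mi R|-1}\chi(D),
\]
which differs between the two models.
\end{proof}

For the converse we need to know what can be computed in $\DC_k$. For $v\in\sk(S)$, write
\[
q(v,S)=Q[S]/Q[S\mi v].
\]
In a $k$-model this equals $Q[S]/\sum_vQ[S]$. By telescoping, $Q[S]=\prod_{v\in S}q(v,S_{\le v})$.

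\begin{lem}\label{lem:ratio}
In a $k$-model, let $(A,B)$ be a $k$-split of $S$.
\begin{enumerate}
\item If $u\in B\cap\sk(S)$ then $q(u,S)=q(u,B)$.
\item If, in addition, $v\in A\cap\sk(S)$, then $q(v,S)=q(v,S\mi u)$.
\item $Q[B]=\prod_{b\in B}q(b,S_{\le b})$.
\end{enumerate}
\end{lem}

\begin{proof}
We have $Q[S]=Q[B]\,g$, where $g$ does not depend on $u$. Summing over $u$ gives $Q[S\mi u]=Q[B\mi u]\,g$, whence (1). Applying (1) to $S$ and to $S\mi v$, we get $q(u,S)=q(u,B)=q(u,S\mi v)$. Then (2) follows from
\[
q(u,S)\,q(v,S\mi u)=Q[S]/Q[S\mi\{u,v\}]=q(v,S)\,q(u,S\mi v).
\]
Finally, (1) applied to $S_{\le b}$ gives $q(b,S_{\le b})=q(b,B_{\le b})$, whence (3).
\end{proof}

A \emph{$k$-step} replaces a set $U$ either by $U\mi u$ for a sink $u$ of $U$, or by $B$ for a $k$-split $(A,B)$ of $U$. By an \emph{expression} in some functions we mean a straight-line program that builds new functions from them by products, quotients, and sums over coordinates.

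\begin{lem}\label{lem:steps}
Suppose that $U'$ is obtained from $U$ by a sequence of $k$-steps.
\begin{enumerate}
\item There is an expression in $Q[U]$ that equals $Q[U']$ in every $k$-model.
\item If $T\sub U$, $\lambda(T)>k$, and $\sk(T)\sub U'$, then $T\sub U'$.
\end{enumerate}
\end{lem}

\begin{proof}
The first claim follows from (\ref{eq:anc}) and Lemma~\ref{lem:ratio}(3), since initial segments of a set are ancestral in it. For the second, we check that $T$ survives each step. A deleted sink is not in $U'$, so it is not a sink of $T$, and hence is not in $T$. In a step of the other kind we have $B\supseteq U'\supseteq\sk(T)$, and Lemma~\ref{lem:absorb} applies.
\end{proof}

\begin{thm}\label{thm:main}
The conditioning width of $P(Y\mid\Do(X))$ relative to $\cS$ equals the greatest cohesion of a prehedge, or $0$ if there is no prehedge. Moreover, there is a polynomial-time algorithm which, given $G$, $X$, $Y$, $\cS$, and $k$, returns either a prehedge of cohesion greater than $k$ or an expression in the data that equals the effect in every $k$-model.
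\end{thm}

\begin{proof}
By Proposition~\ref{prop:lower}, it is enough to give the algorithm. We have
\begin{equation}\label{eq:target}
P(Y\mid\Do(X))=\sum\nolimits_{D\mi Y}\ \prod_{v\in D}q(v,D_{\le v}),
\end{equation}
and we treat each $v\in D$ in two stages.

The first stage shrinks the target. Start with $U=D_{\le v}$, of which $v$ is a sink. As long as $\lambda(U)\le k$, find a $k$-split $(A,B)$ of $U$ with $A\ne\0$ and a sink $u$ of $U$ in $B$. If $v\in B$, replace $U$ by $B$. If $v\in A$, replace $U$ by $U\mi u$. In either case $U$ becomes smaller and $v$ remains a sink of it, and $q(v,U)$ is unchanged by Lemma~\ref{lem:ratio}. We end with a set $C$ such that
\[
\lambda(C)>k,\qquad q(v,D_{\le v})=q(v,C).
\]
Since $D_{\le v}$ arises from $D$ by successive deletions of sinks, $C$ is obtained from $D$ by $k$-steps.

The second stage shrinks the data. For each $S\in\cS$ that contains $C$, start with $T=S$ and apply the following moves for as long as possible.
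\begin{itemize}
\item If $T$ has a sink outside $C$, delete it.
\item If $\sk(T)\sub C$ and $\lambda(T)\le k$, find a $k$-split $(A,B)$ of $T$ with $A\ne\0$ and a sink of $T$ in $B$, and replace $T$ by $B$. That sink is also a sink of $C$, so $C\sub B$ by Lemma~\ref{lem:absorb}.
\end{itemize}
We end with a set $T_S$, obtained from $S$ by $k$-steps, such that $\sk(T_S)\sub C\sub T_S$ and $\lambda(T_S)>k$.

If every $T_S$ meets $X$ then we have found a prehedge of cohesion greater than $k$. Suppose instead that some $T_S$ is disjoint from $X$. Each of its vertices has a directed path within $T_S$ to $C\sub D$, so $T_S\sub D$. Lemma~\ref{lem:steps}(2), applied to the steps from $D$ to $C$, shows that $T_S=C$. By Lemma~\ref{lem:steps}(1), applied to the steps from $S$ to $T_S$, we obtain an expression in $Q[S]$ for $Q[C]$, and hence for $q(v,D_{\le v})$. If this happens for every $v\in D$ then (\ref{eq:target}) gives an expression for the effect.

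There are at most $n(1+|\cS|)$ loops, each of at most $n$ rounds. By Lemma~\ref{lem:cohesion}(3), each round takes polynomial time, and it adds polynomially many operations to the expression.
\end{proof}

The identities used by the algorithm were obtained from instances of $\DC_k$ by summing, multiplying, and dividing. So the width is also the least $k$ for which an identifying formula can be \emph{derived} in $\DC_k$ with the probability calculus. It does not depend on the sets $\Omega_v$, and it is found in polynomial time by trying $k=0,\dots,n$. By the completeness theorems \cite{HV,KMEK,LCB,SP}, it is finite exactly when the effect is identifiable in the usual sense. At the other extreme, Lemma~\ref{lem:cohesion}(2) gives the exact reach of the causal core.

\begin{cor}
The unconditional rules identify $P(Y\mid\Do(X))$ from the observational distribution if and only if there are no strongly connected sets $C\sub\an_{V\mi X}(Y)$ and $T$ with $\sk(T)\sub C\sub T$ and $T\cap X\ne\0$.
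\end{cor}

This is the hedge criterion with strong connectivity in place of bidirected connectivity. Between the two extremes, every level is inhabited.

\begin{cor}\label{cor:strict}
Relative to observational data, the finite conditioning widths of effects on $n\ge2$ observed variables are exactly $0,1,\dots,n-2$. Moreover, every finite width occurs for the effect of one variable on one variable in a graph where each vertex has at most three neighbours. In particular, no $\DC_k$ is complete for identification.
\end{cor}

\begin{proof}
A finite width is at most $n-2$, because $\DC_{n-2}$ is the full calculus. Consider $P(y\mid\Do(x))$ in $G_k$, padded with isolated vertices. Here $D=\{y\}$, and the prehedges consist of $C=\{y\}$ together with one of the sets $T$ in Example~\ref{exa:Gk}. So the width is $k$.

For the second claim, $G_0$ covers the case $k=0$. For $k\ge1$, take the ladder with edges
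\[
a_1\leftrightarrow\dots\leftrightarrow a_k,\qquad b_1\leftrightarrow\dots\leftrightarrow b_k\leftrightarrow y,\qquad a_1\to\dots\to a_k\to y,\qquad b_i\to a_i,
\]
and the effect $P(y\mid\Do(a_k))$. Again $D=\{y\}$. A set $T$ containing $a_k$ and $y$ has cohesion at most $k$, as one sees by letting $A$ consist of its vertices $a_i$. The whole vertex set has the single sink $y$ and two districts, and its cohesion is exactly $k$.
\end{proof}

\section{The strength of the causal core}\label{sec:core}

We return from single effects to the calculus as a whole. The case $k=0$ of the next theorem says exactly when the equivalence found in \cite{YZ} survives the hiding of variables.

\begin{thm}\label{thm:equiv}
Every $k$-model on $G$ satisfies the full do-calculus if and only if there is no $T\sub V$ with $k<\lambda(T)<\infty$. In particular, the unconditional rules entail the full calculus if and only if every strongly connected set has a single district.
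\end{thm}

\begin{proof}
For the ``if'' direction, let $v\in\sk(S)$, and let $\Delta$ be the district of $v$ in $S$. Run the first stage of the algorithm of Theorem~\ref{thm:main}, starting from $U=S$. In every split that occurs, $\Delta$ lies on the same side as $v$, so none of its vertices is removed. The final set $C$ has $\lambda(C)>k$, and so by hypothesis it has a single district. Therefore $C=\Delta$, and $q(v,S)=q(v,\Delta)$ in every $k$-model.

Now let $(A,B)$ be any split of $S$. A vertex $v\in A$ has the same district in $S_{\le v}$ as in $A_{\le v}$, so $q(v,S_{\le v})=q(v,A_{\le v})$, and likewise for $B$. Multiplying over $v\in S$ gives the factorization of \cite{TP}:
\begin{equation}\label{eq:tian}
Q[S]=Q[A]\,Q[B].
\end{equation}
As $Q[A]$ depends only on $A\cup\pa(A)$, condition (b) of Proposition~\ref{prop:models} holds for splits of every width.

For the ``only if'' direction, suppose that $k<\lambda(T)<\infty$. Form the family (\ref{eq:counter}) with $C=D=Y=T$ and $\cT=\{T\}$. It is a $k$-model by the verification given there, which did not use the sets $T_S$. Choose a split $(A,B)$ of $T$ with $A\ne\0$ and a sink $u$ of $T$ in $B$. The ratio $Q_\cT[T]/Q_\cT[B]=(1+\frac12h)\prod_{v\in A}p_v$ depends on the coordinate $u\in B\mi\pa(A)$. So this family is not an $n$-model.
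\end{proof}

Although the width of each effect is easy to compute, this global condition is hard to test.

\begin{thm}
For every fixed $k\ge0$, it is coNP-complete to decide whether $\DC_k$ entails the full do-calculus on a given acyclic mixed graph. For $k=0$ this holds already for graphs with two arrows.
\end{thm}

\begin{proof}
A set $T$ with $k<\lambda(T)<\infty$ certifies a negative answer, and it can be checked by Lemma~\ref{lem:cohesion}(3). For hardness we use the following problem, which is NP-complete by a theorem of Bienstock \cite{Bienstock} (see also \cite{MPSV}). Given an undirected graph $J$ and distinct vertices $s_1,t_1,s_2,t_2$, decide whether there are paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$ that have no common vertex and no edge between them.

Make every edge of $J$ bidirected, and add new vertices $c_0,\dots,c_k$ and $d_0,\dots,d_k$ with edges
\[
t_1\leftrightarrow c_i\to s_2,\qquad t_2\leftrightarrow d_i\to s_1\qquad(0\le i\le k).
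\]
The resulting mixed graph has no directed cycle. If the two paths exist, let $T$ consist of their vertices and all the new ones. Then $T$ has two districts, each with exactly $k+1$ vertices that have a child in the other. So $\lambda(T)=k+1$.

Conversely, if $k<\lambda(T)<\infty$ then $T$ is strongly connected and has at least two districts. Every district receives an arrow from another one, and so contains $s_1$ or $s_2$. Hence there are exactly two districts, $\Delta_1\ni s_1$ and $\Delta_2\ni s_2$, and $\Delta_1$ contains some $c_i$ while $\Delta_2$ contains some $d_j$. Each new vertex has only one bidirected edge, so $t_1\in\Delta_1$ and $t_2\in\Delta_2$. For the same reason, bidirected paths from $s_1$ to $t_1$ in $\Delta_1$ and from $s_2$ to $t_2$ in $\Delta_2$ lie in $J$. They are in different districts of $T$, so they have no common vertex and no edge between them.
\end{proof}

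\section{Conclusion}

With hidden variables, the generic do-calculus of \cite{YZ} remains the complete equational theory of the observed causal effects under the operations of a Markov category. However, it is only the bottom level of a strict hierarchy that leads up to Pearl's calculus. The level at which an effect becomes identifiable is a connectivity number of the graph, and ordinary non-identifiability is the case in which that number is infinite.

The proofs also locate what the bottom level lacks. By Proposition~\ref{prop:models} and the proof of Theorem~\ref{thm:equiv} with $k=n$, the full calculus is equivalent to condition (a) together with (\ref{eq:tian}) for all splits. For a split of width zero, the right-hand side of (\ref{eq:tian}) is a string diagram of two effects. When arrows run both ways between the parts, each of the two effects feeds the other. Such composites are supplied by the combs of \cite{JKZ} and the causal traces of \cite{SS}, and Example~\ref{exa:front} shows that equations between ordinary diagrams of observed effects cannot replace them.

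We have considered positive distributions and target effects without a conditioning set of their own. It would be interesting to know whether the width of a conditional effect $P(Y\mid\Do(X),Z)$ obeys a similar min--max formula.

\end{document}
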